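\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}
\title{LIMITS OF EFFICIENCY IN GENERATING RANDOM $U(N)$ AND $SU(N)$ VARIABLES WITH BOLTZMANN DISTRIBUTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random $U(1)$ variables with Boltzmann distribution can be generated by a short program whose acceptance rate stays high at all temperatures. We determine the unitary gauge groups for which such a program exists. Our programs use exact real arithmetic, $\exp$, $\log$, trigonometric functions of bounded argument and their inverses. Their only inputs are the inverse temperature $\beta$ and the staple sum.

For the Wilson action, uniform efficiency is possible for $U(1),\dots,U(4)$ and $SU(2)$. It is impossible for $U(N)$, $N\ge5$, and $SU(N)$, $N\ge3$, where the worst-case acceptance rate of every trial of fixed length decays at least as a power of $\beta$.

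More generally, take any polynomial action on a compact connected group, and a ball of parameters on which the ground state is unique and nondegenerate. Uniform efficiency on the ball is equivalent to solvability of the ground state by radicals. In the unsolvable case, the least expected cost has exact order $\log\log\beta$ among programs that obtain their output from the parameters by arithmetic and roots of bounded order. With all the elementary functions, under a no-overflow condition, it is at least of order $(\log\log\beta)^{1/3}$.
\end{abstract}

\section{Introduction.}\label{s1}

A heat bath update draws one spin or link variable from its Boltzmann distribution, with the neighbors held fixed. The neighbors change between calls, so a single generator has to serve a whole family of distributions. These become sharply peaked at low temperature.

For $U(1)$, Hattori and Nakajima \cite{HN} gave a rejection method whose trial is a fixed formula in $\exp$, $\tan$ and their inverses. Its acceptance rate exceeds $0.88$ at every coupling, whereas that of a flat proposal decays as $\beta^{-1/2}$. Such uniformity matters on parallel machines, where all processors perform the same number of steps. They suggested that their approach might extend to other distributions used in simulations. For $SU(3)$ no comparable formula has been found, and $SU(2)$ subgroups are updated instead \cite{CM,Su}.

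We show that there is an obstruction, and that it lies in Galois theory. A trial that works at all temperatures must locate the peak to arbitrary accuracy in a fixed number of steps. The position of the peak is an algebraic function of the neighbors, and for $SU(3)$ it involves an equation with Galois group $S_6$.

The Abel--Ruffini theorem does not settle the matter. A generator needs only an approximation to the peak. It may also use random guesses, transcendental functions, and cancellations among numbers that diverge with $\beta$. Most of our work goes into bounding what these devices can achieve.

Section~\ref{s2} defines the programs and section~\ref{s3} states the results. The algorithms are in section~\ref{s4}. Section~\ref{s5} reduces the lower bounds to a Proposition on functions of one variable, which is proved in appendices~\ref{sa}--\ref{sc}. The Galois groups are treated in appendix~\ref{sd}. Earlier work is discussed in section~\ref{s6}.

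\section{Random group variables and programs.}\label{s2}

Let $G\subset U(N)$ be a closed connected subgroup of dimension $d\ge1$. The {\it coordinates} of $U\in G$ are the real and imaginary parts of its entries, and $\|\cdot\|$ is the Frobenius norm. An {\it action} $S(U,p)$ is a real polynomial in these coordinates and in parameters $p\in\R^m$. The distribution to be generated is
\[
\mu_{\beta,p}(dU)\propto\exp(-\beta S(U,p))\,dU,\qquad\beta\ge1,
\]
where $dU$ is Haar measure. The {\it Wilson action} is $S=-\re\tr A^\dagger U$. Its parameter $p=A$ is a complex $N\times N$ matrix, the staple sum.

A {\it program} receives $\beta$ and $p$ and works with exact real numbers. In one step it may do one of the following:
\begin{itemize}
\item load a real constant, or a new uniform random number;
\item perform an arithmetic operation;
\item evaluate $\exp$ or $\log$, or evaluate $\tan$ or $\arctan$ on $[-1,1]$;
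\item branch on a test $x>0$.
\end{itemize}
Complex roots, Gaussian variables, and trigonometric functions on any bounded interval then cost $O(1)$ steps. The algorithm of \cite{HN} is of this kind. The integer part and trigonometric functions of unbounded argument are not unit-cost operations.

For one result we also allow finitely many fixed {\it special functions}. A special function is a solution of $g''+r_1g'+r_0g=0$, with real rational coefficients $r_0(x),r_1(x)$, on an open interval that contains no zero of $g$ and no pole of $r_0,r_1$. Bessel functions, the error function and Gauss hypergeometric functions, with fixed indices and on such intervals, are examples.

Let $\nu$ be the sub-probability law of the output over the runs that deliver one within $n$ steps. We measure efficiency by
\begin{equation}\label{eR}
R_n(\beta,p)=\mbox{total mass of }\min(\nu,\mu_{\beta,p}).
\end{equation}
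This covers three situations.
\begin{itemize}
\item A {\it trial of length $n$} stops within $n$ steps and either rejects or delivers an output, whose conditional law is $\mu_{\beta,p}$. Then $R_n$ is its acceptance rate.
\item An {\it exact generator} stops almost surely, with output law $\mu_{\beta,p}$. Then $R_n$ is the probability of stopping within $n$ steps.
\item For an approximate generator that always stops within $n$ steps, $1-R_n$ is the total variation error.
\end{itemize}

An operation in a run is {\it active} if one of its operands was computed from $p$ and its result enters the formula for the output. Operations on $\beta$ and the random numbers alone are not active, nor are those used only in tests.

A program is {\it algebraic} if its active operations are arithmetic operations and extractions of complex roots, of order at most a fixed bound. Its other operations are unrestricted.

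For $\Lambda\ge2$, a run is {\it $\Lambda$-moderate} if $|u|\le\Lambda$ for every active $\exp u$, and $e^{-\Lambda}\le|u|\le e^{\Lambda}$ for every active $\log u$ and every active division by $u$. This is our no-overflow condition.

\section{Ground state and the best acceptance rate.}\label{s3}

Call $p$ {\it regular} if $S(\cdot,p)$ has a unique minimum point $U_*(p)$, the {\it ground state}, and the Hessian there is positive definite. The regular points form an open set. Fix a closed ball $B$ of regular points.

The coordinates of $U_*$ are analytic near $B$ and algebraic over $\C(p)$. Let $\Gamma$ be the Galois group of the normal extension of $\C(p)$ that they generate. Thus $\Gamma$ is solvable exactly when the ground state can be expressed by radicals. Following \cite{DM}, we call a finite group {\it nearly solvable} if each of its composition factors is cyclic or $A_5$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $G$, $S$, $B$ and the list of permitted operations.

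\medskip\noindent{\bf Theorem 1.} {\it
\begin{enumerate}
\item[(a)] If $\Gamma$ is solvable, there is an algebraic trial of fixed length with acceptance rate at least $c$ for all $p\in B$ and $\beta\ge1$.
\item[(b)] For any $\Gamma$ and every $n\ge C$, there is an algebraic trial of length $n$ with acceptance rate at least $c\,\beta^{-2^{-cn}}$ for all $p\in B$ and $\beta\ge1$.
\end{enumerate}}

\noindent{\bf Theorem 2.} {\it Suppose that $\Gamma$ is not solvable. The following bounds hold for all $n\ge1$ and $\beta\ge1$, with constants independent of the program.
\begin{enumerate}
\item[(a)] There are $C_n$ and $\gamma_n>0$ such that every program satisfies
\[
\inf_{p\in B}R_n(\beta,p)\le C_n\,\beta^{-\gamma_n}.
\]
If $\Gamma$ is not nearly solvable, this also holds with special functions.
\item[(b)] Every algebraic program satisfies
\[
\inf_{p\in B}R_n(\beta,p)\le2^{Cn}\,\beta^{-2^{-Cn}}.
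\]
\item[(c)] Let $G$ and $S$ be defined by polynomials with rational coefficients. If only $\Lambda$-moderate runs are counted in (\ref{eR}), every program without special functions satisfies
\[
\inf_{p\in B}R_n(\beta,p)\le2^{Cn}\Lambda\,\beta^{-2^{-Cn^3}}.
\]
\end{enumerate}}

For algebraic trials of length $n$, the best exponent of decay is therefore $2^{-\Theta(n)}$. To state the consequence for programs with loops, define the {\it cost} of an exact generator as the supremum over $p\in B$ of its expected number of steps.

\medskip\noindent{\bf Corollary.} {\it An exact generator with cost bounded in $\beta$ exists if and only if $\Gamma$ is solvable. If $\Gamma$ is not solvable, then as $\beta\to\infty$:
\begin{enumerate}
\item[(a)] the cost of every exact generator tends to infinity;
\item[(b)] the least cost of an algebraic exact generator is $\Theta(\log\log\beta)$;
\item[(c)] in the setting of Theorem~2(c), an exact generator has cost at least $c(\log\log\beta)^{1/3}$ if, for each $p\in B$, its run is $\exp\sqrt{\log\beta}$-moderate with probability at least $1/2$.
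\end{enumerate}}

For the upper bounds, repeat the trials of Theorem~1 until acceptance, taking $n=C\log\log\beta$ in part (b). For the lower bounds, apply Theorem~2 with $n$ fixed, $n=c\log\log\beta$ and $n=c(\log\log\beta)^{1/3}$ respectively. In each case the right hand side tends to zero. For some $p$, the run then takes more than $n$ steps with probability at least $1/4$. This proves the Corollary.

\medskip\noindent{\bf Theorem 3.} {\it Let $S$ be the Wilson action.
\begin{enumerate}
\item[(a)] For $U(1)$, $U(2)$, $U(3)$, $U(4)$ and $SU(2)$, there is a trial of fixed length whose acceptance rate is bounded below by a positive constant for all $\beta$ and all $A$, regular or not.
\item[(b)] For $SU(N)$, $N\ge3$, and $U(N)$, $N\ge5$, almost every $A$ is regular, and $\Gamma$ is unsolvable on every ball of regular points. For $SU(N)$, $N\ge3$, and $U(N)$, $N\ge6$, it is not even nearly solvable.
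\end{enumerate}}

Thus the obstruction is present in every nonempty open set of staple sums, however small. For $SU(3)$, Bessel functions do not remove it.

The criterion also applies to $U(1)$ itself. For the extended action $S=\re\sum_{j=1}^kp_jU^j$, with free complex coefficients $p_j$, the group $\Gamma$ is solvable exactly when $k\le2$ (appendix~\ref{sd}).

\section{Proposed algorithms.}\label{s4}

\noindent{\bf A trial near a known peak.}
Suppose that we have $V\in G$ with
\begin{equation}\label{eV}
\|V-U_*(p)\|\le C\beta^{-1/2}.
\end{equation}
By regularity and compactness,
\begin{equation}\label{eq}
c\|U-U_*\|^2\le S(U,p)-S(U_*,p)\le C\|U-U_*\|^2,\qquad U\in G,\ p\in B.
\end{equation}
Hence $\Delta(U)=\beta(S(U,p)-S(V,p))$ satisfies
\begin{equation}\label{eD}
c\beta\|U-V\|^2-C\le\Delta(U)\le C\beta\|U-V\|^2+C.
\end{equation}

Choose a basis $X_1,\dots,X_d$ of the Lie algebra with $\exp(2\pi X_j)=1$. This is possible because every element of the Lie algebra is tangent to a torus. Put
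\[
\kappa(x)=\prod_{j=1}^d\exp\bigl(2\arctan(x_j)X_j\bigr).
\]
This is a rational function of $x$, since $e^{2i\arctan x}=(1+ix)/(1-ix)$. On a small closed cube about $0$ it is a chart, in which Haar measure has a rational density $J(x)$.

Choose $g_0=1,g_1,\dots,g_l\in G$, and let $Z_j$ be the set of points of $G$ nearer to $g_j$ than to the other chosen points. The $Z_j$ partition $G$ up to a null set. Take the points so dense that $g_j^{-1}Z_j$ lies in the image of the cube. The trial is as follows.
\begin{enumerate}
\item Choose $j$ uniformly from $\{0,\dots,l\}$.
\item Draw $x$ with density $q_j$. Here $q_0(x)=(c_1\beta/\pi)^{d/2}e^{-c_1\beta|x|^2}$, and $q_j$ is uniform on the cube for $j\ge1$.
\item Reject unless $x$ is in the cube and $g_j\kappa(x)\in Z_j$.
\item Accept $U=Vg_j\kappa(x)$ with probability $c_2\beta^{d/2}J(x)e^{-\Delta(U)}/q_j(x)$.
\end{enumerate}
For small $c_1,c_2$ the last expression is at most $1$, by (\ref{eD}). Indeed, $\|U-V\|\ge c|x|$ when $j=0$, and $\|U-V\|\ge c$ otherwise. The accepted output has the sub-probability law
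\[
c_2(l+1)^{-1}\beta^{d/2}e^{-\Delta(U)}\,dU.
\]
This is a multiple of $\mu_{\beta,p}$, and its mass is at least $c$ by (\ref{eD}). This holds for every $V$ satisfying (\ref{eV}), so $V$ may itself be random.

\medskip\noindent{\bf Proof of Theorem 1(a).}
Outside a proper algebraic subset of parameters, $U_*$ is one of the finitely many values of a fixed radical formula. To find it, compute all these values, keep those that lie in $G$, and choose the one of least action.

Do this at $p'=p+\beta^{-1}(q-p)$, where $q$ is uniform in a cube inside $B$. Then $p'\in B$, and $p'$ almost surely avoids the exceptional set. The point $V=U_*(p')$ satisfies (\ref{eV}), so the trial above applies.

\medskip\noindent{\bf Proof of Theorem 1(b).}
Fix $p_0\in B$ and put $F(x)=S(U_*(p_0)\kappa(x),p)$. For $r$ small and $p$ near $p_0$, the following hold:
\begin{itemize}
\item $F$ is uniformly strongly convex on $|x|\le2r$;
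\item the ground state corresponds to a point $x_*$ with $|x_*|\le r$;
\item a Newton step for $\nabla F=0$ turns an error $e\le r$ into one of at most $e^2/r$.
\end{itemize}
Finitely many such neighborhoods cover $B$, and the program selects one that contains $p$.

Draw $x_0$ uniformly from $[-2r,2r]^d$ and make $k$ Newton steps. Reject if some $x_j$ lies outside $|x|\le2r$, or if $|\nabla F(x_k)|>C\beta^{-1/2}$. Otherwise strong convexity shows that $V=U_*(p_0)\kappa(x_k)$ satisfies (\ref{eV}), and we run the trial above.

If $|x_0-x_*|\le r\beta^{-2^{-k-1}}$, then $|x_k-x_*|\le r\beta^{-1/2}$ and both tests are passed. The acceptance rate is therefore at least $c\beta^{-d2^{-k-1}}$. The length is $O(k+1)$, and all active operations are arithmetic. This proves the assertion.

\medskip\noindent{\bf Proof of Theorem 3(a).}
Absorb $\beta$ into $A$. For $N\le4$, a Hermitian matrix can be diagonalized in $O(1)$ steps, by the quartic formula and elimination. A singular value decomposition thus reduces the $U(N)$ problem to a diagonal matrix $A=D\ge0$.

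For $SU(2)$, only the projection of $A$ on the real span of $SU(2)$ matters. This projection is a nonnegative multiple of a group element, so we may take $D$ scalar.

Write $U=e^{iH}$, with $H$ Hermitian (and traceless for $SU(2)$) and with eigenvalues $|\lambda_j|<\pi$. The Haar density is proportional to
\[
J(H)=\prod_{j<k}\left(\frac{\sin((\lambda_j-\lambda_k)/2)}{(\lambda_j-\lambda_k)/2}\right)^2\le1.
\]
Put $q(H)=\tr((D+1)H^2)=\sum_{j,k}(D_{jj}+1)|H_{jk}|^2$. Draw $H$ from the Gaussian density proportional to $\exp(-2q(H)/\pi^2)$. Reject if some $|\lambda_j|\ge\pi$. Otherwise accept with probability
\[
J(H)\exp\bigl(-2N+2q(H)/\pi^2-\tr D(1-\cos H)\bigr).
\]
This is at most $1$, because $1-\cos\lambda\ge2\lambda^2/\pi^2$ for $|\lambda|\le\pi$. The accepted $e^{iH}$ has the required law.

The event $q(H)\le1$ has a positive probability that does not depend on $D$. On this event $|\lambda_j|\le1$ and $\tr D(1-\cos H)\le1/2$, so the acceptance probability is bounded below. This completes the proof.

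\section{Limits of the efficiency.}\label{s5}

A {\it formula of length $n$} is a list $y_1,\dots,y_n=y$ of functions of a real variable $t$. Each is $t$, an arbitrary real constant, or the result of a permitted operation on earlier members. Its {\it shape} is the list with the values of the constants forgotten. There are finitely many shapes of each length.

\medskip\noindent{\bf Proposition.} {\it Let $P(t,Y)\in\C[t,Y]$ be irreducible, with unsolvable Galois group over $\C(t)$. Let $I$ be a compact interval, $0<|I|\le1$, on which the leading coefficient and the discriminant of $P$ do not vanish. Let $\varphi$ be a real analytic root of $P$ on $I$. For $\epsilon>0$ and a formula $y$ of length $n$, let $\delta$ be the measure of
\[
E=\{t\in I:\ y(t)\mbox{ is defined and }|y(t)-\varphi(t)|\le\epsilon\}.
\]
The following bounds hold uniformly in the constants of the formula.
\begin{enumerate}
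\item[(a)] $\delta\le C_n\epsilon^{\gamma_n}$ for some $\gamma_n>0$. Special functions may be allowed if the group is not nearly solvable.
\item[(b)] $\delta\le2^{Cn}\epsilon^{2^{-Cn}}$ if $y$ uses only arithmetic and complex roots of bounded order.
\item[(c)] Suppose that the graph of $\varphi$ over $I$ is semialgebraic over $\mathbb{Q}$, and that there is $P_0\in\mathbb{Z}[t,Y]$ having $\varphi(t)$ as a simple root for all $t\in I$. If $y$ uses no special functions, and $E$ is restricted to the points at which all its operations are $\Lambda$-moderate, then $\delta\le\Lambda\,\epsilon^{2^{-Cn^3}}$.
\end{enumerate}}

\noindent{\bf Proof of Theorem 2.}
Some integer linear combination $\varphi$ of the coordinates of $U_*$ generates the same field over $\C(p)$ as all of them. Its minimal polynomial has Galois group $\Gamma$. By Bertini's theorem, this group is unchanged on a generic line $p(t)=p_0+tp_1$. We may take $p_0,p_1$ rational, with $p_0$ in the interior of $B$. A short interval $I$ with rational end points then satisfies $p(I)\subset B$ and the hypotheses of the Proposition. If $G$ and $S$ are defined over $\mathbb{Q}$, we can also meet the hypotheses of part (c).

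By (\ref{eq}), the set $\|U-U_*\|>\beta^{-1/4}$ has $\mu_{\beta,p}$-measure at most $C\beta^{d/2}e^{-c\sqrt\beta}\le C/\beta$. Hence
\begin{equation}\label{eB}
R_n(\beta,p)\le\nu\{U:\|U-U_*(p)\|\le\beta^{-1/4}\}+C/\beta.
\end{equation}

Fix $\beta$ and the first $n$ random numbers. As $t$ varies, the runs of at most $n$ steps follow at most $2^n$ paths. On each path, the chosen linear combination of the output coordinates is a formula in $t$ of length $O(n)$. Apart from additions and multiplications, it contains only the active operations of the run.

If the output is within $\beta^{-1/4}$ of $U_*(p(t))$, then $t$ lies in the set $E$ of this formula, with $\epsilon=C\beta^{-1/4}$. Sum the bound of the Proposition over the paths and integrate over the random numbers. By Fubini's theorem, the average of (\ref{eB}) over $t\in I$ obeys the three bounds of Theorem~2, after a change of constants. So does the infimum. This completes the proof.

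\section{Concluding remarks.}\label{s6}

On a ball of regular parameters, the only obstacle to uniform efficiency is the location of the ground state. For $SU(3)$ an exact generator needs a number of steps that grows with $\beta$. The growth can be made very slow, and Newton's method is optimal up to a constant factor among algebraic programs.

The results have the following limits. The group is fixed, and we do not estimate the dependence of the constants on $N$. Theorem~1 is not claimed uniformly near non-regular parameters. The exponent in Theorem~2(a) is not explicit, and we do not know whether the power $1/3$ in the Corollary can be raised to $1$. The lower bounds concern the worst parameter in an open set, and not the distribution of staples in a particular simulation. They do not apply to updates that read the old link, which in equilibrium already lies near the peak.

We turn to earlier work. The real-number model and the aim of uniformly bounded expected time are standard \cite{De}. Besides \cite{HN}, uniformly efficient $U(1)$ generators were given in \cite{BF,EGS}. Our proof of Theorem~3(a) is a matrix form of the Gaussian bound of \cite{EGS}. The case of $SU(2)$ is also known: see \cite{KP}, and \cite{Po} for a uniform bound on all spheres. Pietarinen \cite{Pi} gave an $SU(3)$ heat bath. The difficulty of direct methods for $N\ge3$ is discussed in \cite{FJ,Jo}, and in \cite{FJ} the $SU(N)$ ground state is approximated by linearization. The critical equations for the nearest element of a matrix group are studied in \cite{BD}.

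That an unsolvable algebraic function has no {\it exact} expression by elementary functions or quadratures is classical \cite{Ri,Kh2}. The Proposition is a quantitative version, uniform in the constants of the formula. For arithmetic operations, the order $\log\log(1/\epsilon)$ of root approximation is due to Renegar \cite{Re}. Nearly solvable groups arise in the work of Doyle and McMullen \cite{DM} on purely iterative algorithms. Appendix~\ref{sa} uses the notion of a small derivation from \cite{ADH}, and the averaging of conjugates as in \cite{Ax}. Appendix~\ref{sb} is an approximate form of Arnold's monodromy proof of the Abel--Ruffini theorem.

\appendix
\section{}\label{sa}

We prove part (a) of the Proposition. Let $\mathcal S$ be the class of finite solvable groups, or of nearly solvable groups if special functions are allowed. It is closed under subgroups, quotients and extensions. The Galois group of $P$ is not in $\mathcal S$.

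All permitted operations are definable in the Pfaffian closure of the real field, which is o-minimal \cite{Sp}. For a special function $g$, this holds because $g'/g$ satisfies a Riccati equation. We use uniform finiteness, definable choice and $C^1$ cell decomposition \cite{vdD}.

\step1
Fix a shape. Let $e(s)$ be the infimum of $\sup|y-\varphi|$, over all values of the constants and all closed intervals of length $s$ in $I$ on which $y$ is defined. This function is definable and nondecreasing. The sets $E$ have a bounded number of components, so $\epsilon\ge e(c_n\delta)$ when $\delta>0$. It is therefore enough to find $M$ with $e(s)\ge s^M$ for small $s$.

Suppose that there is none. By o-minimality, $\eta(s)=e(s)+\exp(-1/s)$ is then $O(s^M)$ for every $M$. Choose the constants and a point $t_0(s)$, definably in $s$, so that
\begin{equation}\label{ea1}
|y(t)-\varphi(t)|\le\eta(s),\qquad t=t_0(s)+s\tau,\quad0<\tau<1.
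\end{equation}

\step2
Call a definable subset of $\{s>0,\ 0<\tau<1\}$ {\it large} if, for every sufficiently small $\tau$, it contains $(s,\tau)$ for all sufficiently small $s$. The large sets form an ultrafilter among the definable sets. Each contains a large open cell
\[
\{0<s<s_1,\ \tau_-(s)<\tau<\tau_+(s)\},
\]
and hence a rectangle $(0,s_2)\times[\tau_1,\tau_2]$ with $\tau_1<\tau_2$.

The germs of real definable functions on large sets form a real closed field. Adjoining $i$ gives an algebraically closed field $\Omega$. It has the derivation $f'=s^{-1}\partial f/\partial\tau$, for which $t'=1$. Let $v$ be the valuation of $\Omega$ whose ring and maximal ideal are
\[
\mathcal O=\{f:|f|\le\eta^{-q}\mbox{ for all }q>0\},\qquad
\mathfrak m=\{f:|f|\le\eta^{q}\mbox{ for some }q>0\}.
\]
Note that $s$ and all nonzero complex numbers are units. A bar will denote residues.

If $f$ is real and $|f|\le\eta^q$, with $q\in\R$, then $|f'|\le s^{-2}\eta^q$. Otherwise we would have both $|f|\le\eta^q$ and $|\partial f/\partial\tau|>s^{-1}\eta^q$ on a rectangle, contrary to the mean value theorem. Hence the derivation preserves $\mathcal O$ and $\mathfrak m$, and it acts on the residue field.

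Let $\Omega_c$ be the algebraically closed field of germs that depend on $s$ only, and let $k_c$ be its residue field. Suppose that $f\in\mathcal O$ and $|f'|\le\eta^q$ with $q>0$. On a large cell, $f$ differs by at most $\eta^q$ from its value at $\tau=(\tau_-(s)+\tau_+(s))/2$. So $\bar f\in k_c$. Thus the constants of the residue field are exactly $k_c$, which is algebraically closed.

In particular $\bar t$ is transcendental over $k_c$, and $K_0=\Omega_c(t)$ has residue field $k_0=k_c(\bar t)$.

The germ $y$ lies in the last field of a tower $K_0\subset\dots\subset K_r\subset\Omega$, where $K_{j+1}=K_j(\theta)$ and
\begin{equation}\label{ea2}
\theta'=a_0+a_1\theta+a_2\theta^2,\qquad a_0,a_1,a_2\in K_j.
\end{equation}
For $\exp u$, $\log u$ and $\arctan u$, take $\theta$ to be the function itself. For $\tan u$, take $\theta=e^{2iu}$. In these cases $a_2=0$. For a special function $g(u)$, adjoin first $(g'/g)(u)$ and then $g(u)$.

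\step3
Let $k_j$ be the residue field of $K_j$. We prove that {\it every element of $k_{j+1}$ algebraic over $k_j$ lies in a Galois extension of $k_j$ with group in $\mathcal S$.}

Let $K^a$ be the algebraic closure of $K_j$ in $\Omega$. Let $F\subset K^a$ be the union of all finite Galois extensions, with group in $\mathcal S$, of the henselization of $K_j$. Then $F$ is henselian and has no proper Galois extension with group in $\mathcal S$. Standard valuation theory \cite{EP} gives three consequences.
\begin{itemize}
\item Every automorphism of $K^a/F$ preserves $v$.
\item The field $F$ is closed under roots, so it has the same value group as $K^a$.
\item Its residue field $k_F$ is a union of Galois extensions of $k_j$ with group in $\mathcal S$, and $k_F$ has no proper such extension.
\end{itemize}

Let $\alpha\in K^a$, and let $a\in F$ be the mean of its conjugates over $F$. We claim that
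\begin{equation}\label{ea3}
v(\theta-a)\ge v(\theta-\alpha).
\end{equation}
Suppose not. Choose $b\in F$ with $v(b)=v(\alpha-a)=v(\theta-a)$. Then $z=(\theta-a)/b$ and $w=(\alpha-a)/b$ have the same residue $\psi\ne0$, which is algebraic over $k_F$. The conjugates of $w$ sum to zero. If $\psi$ were in $k_F$, they would all have residue $\psi$, which is impossible. So $\psi\notin k_F$.

Now $z$ satisfies an equation of the form (\ref{ea2}) over $F$. Divide it by a coefficient of least valuation, counting the coefficient $1$ of $z'$, and take residues. We get
\[
b_3\psi'=b_0+b_1\psi+b_2\psi^2,
\]
with $b_i\in k_F$ not all zero, and with $b_2=0$ if $a_2=0$. All conjugates $\psi_i$ of $\psi$ over $k_F$ satisfy this equation. If there are only two of them, their Galois group is cyclic. If there are more, then $b_3\ne0$, and there are two cases.
\begin{itemize}
\item If $b_2=0$, the ratios $x_i=(\psi_i-\psi_1)/(\psi_2-\psi_1)$ have derivative zero, so they lie in $k_c$. A permutation $\pi$ in the Galois group then satisfies $x_{\pi i}=x_{\pi1}+(x_{\pi2}-x_{\pi1})x_i$. The group thus embeds in the affine group of $k_c$, and is cyclic.
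\item If $b_2\ne0$, the cross ratios of the $\psi_i$ are constant. In the same way, the group embeds in $PGL_2(k_c)$. It is therefore cyclic, dihedral, $A_4$, $S_4$ or $A_5$.
\end{itemize}
In every case the group is in $\mathcal S$, so $\psi\in k_F$. This contradiction proves (\ref{ea3}).

If $\theta\in K^a$, then (\ref{ea3}) with $\alpha=\theta$ gives $\theta\in F$, and we are done. Otherwise extend each automorphism $\sigma$ of $K^a/F$ to $K^a(\theta)$ by fixing $\theta$. By (\ref{ea3}),
\[
v(\sigma\alpha-a)=v(\alpha-a)\ge v(\theta-\alpha),
\]
so $v(\theta-\sigma\alpha)\ge v(\theta-\alpha)$. By symmetry, equality holds. Factoring polynomials in $\theta$, we see that $\sigma$ preserves $v$ on $K^a(\theta)$.

Let $u\in K_j(\theta)$ have a residue that is algebraic over $k_j$. Choose $\alpha\in K^a$ with $v(u-\alpha)>0$. Then $v(u-\sigma\alpha)>0$ for all $\sigma$. Taking the mean gives $\bar u\in k_F$, as required.

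\step4
Let $L$ be the splitting field of $P(\bar t,Y)$ over $k_0$, and put $\Gamma_j={\rm Gal}(Lk_j/k_j)\subset\Gamma_0$. Extending the algebraically closed field of constants does not change a Galois group, so $\Gamma_0\notin\mathcal S$.

Let $\Pi$ be the least normal subgroup of $\Gamma_0$ with quotient in $\mathcal S$. Then $\Pi\ne1$, and $\Pi$ has no nontrivial quotient in $\mathcal S$.

The group $\Gamma_{j+1}$ is the subgroup of $\Gamma_j$ fixing $Lk_j\cap k_{j+1}$. By Step~3, it contains a normal subgroup of $\Gamma_j$ with quotient in $\mathcal S$. By induction, $\Pi\subset\Gamma_r$.

By (\ref{ea1}), $\bar\varphi=\bar y\in k_r$. So $\Pi$ fixes one root of $P$. Being normal in a transitive group, it fixes all the roots, and $\Pi=1$. This contradiction completes the proof.

\section{}\label{sb}

We prove part (b) of the Proposition. We may assume $\delta>0$ and $\epsilon<1$.

\step1
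The operations of the formula give $O(n)$ equations of bounded degree in $t,y_1,\dots,y_n$. A reciprocal is imposed by $uu^{-1}=1$, and a complex root by the pair $(a\pm ib)^q=u_1\pm iu_2$.

The complex solution set has finite fibers over $t$. By B\'ezout's inequality its degree is at most $D=2^{O(n)}$. The function field of each of its curve components is a radical extension of $\C(t)$. Projecting, we obtain a squarefree polynomial $Q(t,Y)$ of degree at most $D$, with solvable Galois group, such that $Q(t,y(t))=0$ for all but finitely many $t\in E$.

\step2
Let $\zeta_a$ and $\varphi_j$ be the branches of the roots of $Q$ and $P$. The two polynomials are coprime, since $P$ is irreducible and unsolvable. Let $Z$ be the set of zeros of their leading coefficients, their discriminants and their resultant. Then $|Z|\le CD^2$.

On a disc that avoids $Z$, each difference $w=\zeta_a-\varphi_j$ is holomorphic and nowhere zero. It satisfies a polynomial equation of degree $O(D)$ in $t$, so it is constant or takes each value $O(D)$ times. A nowhere zero $m$-valent function $f$ on the unit disc satisfies $|f'(0)|\le4m|f(0)|$ \cite[Ch.~5]{Ha}. Hence
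\begin{equation}\label{eb1}
\left|\frac{w'(t)}{w(t)}\right|\le CD\sum_{b\in Z}\frac1{|t-b|}.
\end{equation}

\step3
Choose $t_0\in E$ at distance at least $\delta/(4|Z|)$ from $Z$, with $Q(t_0,y(t_0))=0$. Some pair $(a,j)$ then satisfies $|\zeta_a(t_0)-\varphi_j(t_0)|\le\epsilon$.

Fix polygonal loops, depending only on $P$ and $I$, that are based at an end point of $I$ and generate the monodromy group of $P$. Join them to $t_0$ along $I$. Move every vertex except $t_0$ independently and uniformly in a disc of small fixed radius. This does not change the action of the loops on the $\varphi_j$.

For any point $b$, the mean of $\int|dt|/|t-b|$ is at most $C$ on an edge with two random ends. On an edge that ends at $t_0$, it is at most $C+C\log^+(1/|t_0-b|)$. By (\ref{eb1}) we can therefore choose the loops, avoiding $Z$, so that continuation along any one of them multiplies any $|w(t_0)|$ by at most $(CD^2/\delta)^{CD^3}$.

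\step4
The loops act on pairs of branches. The orbit of $(a,j)$ has at most $CD$ elements, so each is reached by a word of length at most $CD$. Every pair $(a',j')$ in the orbit thus satisfies
\[
|\zeta_{a'}(t_0)-\varphi_{j'}(t_0)|\le\epsilon\,(CD^2/\delta)^{CD^4}.
\]

The roots of $P$ are uniformly separated on $I$. If the right hand side were less than half this separation, $a'$ would determine $j'$. The monodromy group of $P$ would then be a quotient of a subgroup of that of $Q$, and hence solvable. So the right hand side is at least $c$. Since $D=2^{O(n)}$, this completes the proof.

\section{}\label{sc}

We prove part (c) of the Proposition. The idea is to replace closeness on $E$ by finitely many polynomial inequalities at one point. Part (a) shows that these inequalities leave a gap, and elimination bounds the size of the gap. We may assume $\delta>0$ and $\epsilon<1$.

Write divisions as products with reciprocals. To each $\exp$, $\tan$ or $\arctan$ with argument $u$, attach the function $w=u$. To each logarithm or reciprocal, attach $w=\log|u|$. Then $|w|\le\Lambda$ on $E$.

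\step1
Let $x$ be the vector consisting of
\[
t,\quad\varphi,\quad1/\partial_YP_0(t,\varphi),\quad y_1,\dots,y_n,
\]
together with $1/u$ for each $\log u$, and $1/(1+u^2)$ for each $\arctan u$. By the chain rule, $x'$ and each $w'$ are integer polynomials in $x$. They depend only on the shape, and have degree and coefficient bit size $O(n)$.

Put $m=2^{C_0n^2}$, with $C_0$ a sufficiently large integer. For $1\le k\le m$, the derivatives $w^{(k)}$ and $(y-\varphi)^{(k)}$ are integer polynomials in $x$ of degree and bit size $2^{O(n^2)}$.

For an integer $H\ge2$ and $\eta>0$, let $X(H,\eta)$ be the set of real vectors $x$ satisfying the following conditions.
\begin{itemize}
\item The first two coordinates lie on the graph of $\varphi$ over $I$.
\item All arithmetic relations that define coordinates of $x$ hold.
\item Arguments of $\arctan$ lie in $[-1,1]$, and values of $\tan$ lie in $[-2,2]$.
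\item $|w^{(k)}|\le H$ for $1\le k\le m$, and $|(y-\varphi)^{(k)}|\le\eta$ for $0\le k\le m$.
\end{itemize}
No transcendental relation is imposed, so this set is semialgebraic.

\step2
We show that {\it for a fixed shape and fixed $H$, the set $X(H,\eta)$ is empty when $\eta$ is small.}

Take a point of this set, with first coordinate $t_0$. For each transcendental operation, let $u_0$ and $z_0$ be the coordinates that represent its argument and its value. Replace $\exp u$, $\log u$, $\tan u$ and $\arctan u$ respectively by
\[
z_0e^{u-u_0},\qquad z_0+\log\frac u{u_0},\qquad
\frac{z_0+\tan(u-u_0)}{1-z_0\tan(u-u_0)},\qquad
z_0+\arctan\frac{u-u_0}{1+uu_0}.
\]
The new formula has length $O(n)$. It solves the same differential system and passes through the chosen point, so its derivatives at $t_0$ obey the bounds above.

We claim that it is holomorphic on a disc $|t-t_0|<\rho$, with $\rho$ independent of the point and of $\eta$. We also claim that on this disc each of its non-polynomial operations satisfies $|f|\le1/10$. Here $f=u/u_0-1$ for logarithms and reciprocals, and $f=u-u_0$ for the other three. We start from a fixed radius on which $\varphi$ is holomorphic and $\partial_YP_0(t,\varphi)\ne0$, and use induction along the formula. Two theorems are needed.

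The first is Khovanskii's bound \cite[Ch.~1]{Kh1}. Consider a square system of $O(n)$ real equations, polynomial of bounded degree in the unknowns and in $O(n)$ exponentials, sines and cosines of linear forms. It has at most $2^{O(n^2)}$ nondegenerate solutions at which the trigonometric arguments lie in $(-\pi/2,\pi/2)$.

Suppose that the claim holds for the operations before a given one, with argument $u$. Split all quantities into real and imaginary parts, and express $\log$ and $\arctan$ through their inverses. The equation $u(t)=b$ on the disc becomes such a system, and it is nondegenerate when $b$ is not a critical value. So $u$ is constant or $m$-valent.

The second is Cartwright's theorem \cite[Ch.~2]{Ha}. An $m$-valent function $\sum a_kz^k$ on the unit disc is bounded on $|z|\le1/2$ by $C(m)\max_{k\le m}|a_k|$.

The first $m$ Taylor coefficients of $f$ are bounded in terms of $H$ and $m$, and $f(t_0)=0$. Cartwright's theorem and Schwarz's lemma give $|f|\le1/10$ on a smaller disc, of radius independent of the point. This proves the claim.

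The same two theorems, applied to $y-\varphi$, give $|y-\varphi|\le C(m)\eta$ on half the final disc. Part (a) of the Proposition now bounds $\eta$ from below.

\step3
The set of $\eta$ with $X(H,\eta)\ne\emptyset$ is defined by an existential formula in $O(n)$ variables. Suppose that $k$ variables are eliminated from integer polynomials of degree $D$ and bit size $b$, leaving one free variable. The result is described by integer polynomials of degree $D^{O(k)}$ and bit size $bD^{O(k)}$ \cite[Theorem~14.16]{BPR}.

If our set is nonempty, its infimum is a root of one of these polynomials, and it is positive by Step~2. Cauchy's bound for roots gives
\begin{equation}\label{ec1}
X(H,\eta)\ne\emptyset\quad\Longrightarrow\quad\log(1/\eta)\le2^{O(n^3)}\log H.
\end{equation}

\step4
Return to the original formula. For $1\le k\le m$, consider the sets
\[
\{t\in E:|w^{(k)}|>H\},\qquad\{t\in E:|(y-\varphi)^{(k)}|>H\epsilon\}.
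\]
There are at most $(n+1)m$ of them. Each is the projection of a set defined by $O(n)$ Pfaffian conditions in $O(n)$ variables, with chain length $O(n)$ and degree $D=2^{O(n^2)}$. Such a set has at most $2^{O(n^2)}(nD)^{O(n)}$ components \cite{Kh1,GV}. Call this bound $K$, so that $K=2^{O(n^3)}$.

Put $\ell=\delta/(2K(n+1)m)$ and $H=\lceil(2m/\ell)^m\Lambda\rceil$. If a smooth real function is bounded by $M$ on an interval of length $\ell$, its $k$-th difference shows that its $k$-th derivative is at most $(2k/\ell)^kM$ in absolute value somewhere. So every component of the sets above has length at most $\ell$, and their union has measure at most $\delta/2$.

Any remaining point of $E$ gives a vector in $X(H,H\epsilon)$. Since $\log H\le2^{O(n^2)}\log(\Lambda/\delta)$, the bound (\ref{ec1}) yields
\[
\log(1/\epsilon)\le2^{O(n^3)}\log(\Lambda/\delta).
\]
This completes the proof.

\section{}\label{sd}

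We prove Theorem~3(b) and the statement on extended $U(1)$ actions.

The convex function $\max_U\re\tr A^\dagger U$ is differentiable at almost every $A$, and there the maximizer is unique. By Sard's theorem, almost every linear function on $G$ has only nondegenerate critical points. So almost every $A$ is regular. Let $\sigma_1,\dots,\sigma_N$ denote the singular values of $A$.

\medskip\noindent{\bf The group $U(N)$.}
The maximum is $\sum\sigma_j$, and it is a polynomial in the coordinates of $A$ and $U_*$. Over $\C$, the entries of $A$ and $A^\dagger$ are independent variables, and hence so are those of $A$ and $Z=A^\dagger A$.

The coefficients of the characteristic polynomial of $Z$ are affine functions of its last row, and this dependence is generically invertible. So $\C(p)$ is purely transcendental over the field of these coefficients. It follows that $\prod_j(Y^2-\sigma_j^2)$ has the full group of signed permutations as its Galois group over $\C(p)$.

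The conjugates $\sum\pm\sigma_j$ of the maximum generate all the $\sigma_j$. Hence $S_N$ is a quotient of $\Gamma$, which proves the assertions for $U(N)$.

\medskip\noindent{\bf The group $SU(N)$, $N\ge3$.}

\step1
Through a generic point of $B$ passes a rational curve
\[
A(t)^\dagger=W_1DW_2,\qquad D={\rm diag}(\sigma_1z,\sigma_2,\dots,\sigma_N),\qquad z=\frac{1+it}{1-it},
\]
with $W_1,W_2\in SU(N)$ and generic $\sigma_j$ held fixed. Restriction to this curve replaces $\Gamma$ by a subgroup. It is enough to show that this subgroup has a quotient $S_e$ with $e\ge6$.

Put $M=DW_2U_*W_1$. Stationarity says that $M=H+i\lambda$, with $H$ Hermitian and $\lambda$ a real scalar. Then $H^2+\lambda^2=MM^\dagger={\rm diag}(\sigma_j^2)$. Since $H$ commutes with $H^2$, it is diagonal, say $H={\rm diag}(h_j)$. We obtain
\begin{equation}\label{ed1}
h_j^2+\lambda^2=\sigma_j^2\quad(1\le j\le N),\qquad z=\prod_j\frac{h_j+i\lambda}{\sigma_j}.
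\end{equation}
The first $N$ equations define a smooth irreducible affine curve, because the $\sigma_j$ are positive and distinct. Let $X$ be its smooth completion.

The involution $(h,\lambda)\mapsto(-h,-\lambda)$ has no affine fixed point, and it multiplies $z$ by $(-1)^N$. Put $X'=X$ for odd $N$, and let $X'$ be the quotient by the involution for even $N$. The field generated by the ground state over $\C(t)=\C(z)$ contains $\C(X')$. We show that the covering $z:X'\to\mathbb P^1$ has full symmetric monodromy group and degree $e\ge6$.

\step2
From (\ref{ed1}),
\[
\frac{dz}z=i\sum_j\frac{d\lambda}{h_j}.
\]
This form does not vanish where some $h_j=0$. The affine critical points are therefore given by $\sum h_j^{-1}=0$, and the derivative of this sum with respect to $\lambda$ is $\lambda\sum h_j^{-3}$.

For $N\ge3$, the two expressions vanish together on a set of dimension at most $N-1$ in $(h,\lambda)$-space. Its image in $\sigma$-space misses the generic point. So for generic $\sigma$, all affine critical points are simple and depend analytically on $\sigma$.

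The corresponding critical values satisfy
\[
\frac{\partial\log z}{\partial\sigma_j}=-\frac{i\lambda}{\sigma_jh_j}.
\]
If two critical values agree on an open set of $\sigma$, the two points have the same ratios $\lambda/h_j$. By (\ref{ed1}), the points then agree up to the involution. Hence, for generic $\sigma$, distinct affine critical points of $X'$ have distinct critical values.

\step3
The points of $X$ at infinity are labelled by signs $\varepsilon_j=\pm1$, with $h_j\sim i\varepsilon_j\lambda$. Near such a point,
\[
z={\rm const}\cdot\lambda^{\sum\varepsilon_j}\Bigl(1-\frac{\sum\varepsilon_j\sigma_j^2}{4\lambda^2}+\cdots\Bigr).
\]
A local coordinate on $X'$ is $\lambda^{-1}$ for odd $N$, and $\lambda^{-2}$ for even $N$. We read off three facts.
\begin{itemize}
\item The points with $\sum\varepsilon_j=0$ are unramified for generic $\sigma$.
\item The function $z$ has a simple pole on $X'$, at $\sum\varepsilon_j=1$ or $2$.
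\item The points with at most one minus sign contribute $N(N-1)$ poles for odd $N$, and half as many for even $N$. So $e\ge6$, with equality for $N=3$.
\end{itemize}

By Step~2 and the first fact, every branch point other than $0$ and $\infty$ acts as a transposition. The orbits of the normal subgroup generated by these transpositions define an intermediate covering that is branched only at $0$ and $\infty$. Such a covering is given by $z^{1/q}$, and the simple pole forces $q=1$.

So the subgroup is transitive. A transitive group generated by transpositions is the full symmetric group. This completes the proof of Theorem~3(b).

\medskip\noindent{\bf Extended $U(1)$ actions.}
For $S=\re\sum_{j=1}^kp_jU^j$, the ground state satisfies
\[
\sum_{j=1}^kj\,\bigl(p_jU^{k+j}-\bar p_jU^{k-j}\bigr)=0.
\]
For $k\le2$ the degree is at most four, so $\Gamma$ is solvable. In general the coefficients are independent over $\C$, except that the middle one is zero. For $k\ge3$ the polynomial specializes to $U^{2k}+aU+b$, whose Galois group over $\C(a,b)$ is $S_{2k}$. Hence $\Gamma=S_{2k}$, which is not solvable.

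\end{document}
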